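# A short proof of design consistency for random forest models fitted to a complex sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Toth and McConville (2024) proposed a weighted, bias-corrected random forest for data from an informative sample design. Their proof of its consistency rests on a theorem for survey-weighted trees, which in turn rests on a theorem for trees fitted to independent data. We give a direct proof that uses neither. The forest is exactly a convex combination of its trees, and the consistency of a tree follows from the variance formula for a Horvitz-Thompson total and a dyadic decomposition of boxes. Two of the seven original conditions are never used, and a second moment replaces the fourth.

As in the underlying tree theory, consistency is evaluated at a new observation from the super-population. We show that the words "for all $\mathbf x$" in the original statement are false if taken literally, and we give local conditions under which they hold.

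**Key Words:** Dyadic decomposition; Hájek estimator; Informative design; Nonparametric regression; Tree models.

## 1. Introduction

Tree models have been applied to survey data since Morgan and Sonquist (1963). A tree divides the space of predictors into boxes and estimates the regression function $h(\mathbf x)=E[Y\mid \mathbf X=\mathbf x]$ by a mean within each box. A random forest combines many such trees (Breiman, 2001). Under an informative design the means must be weighted. The main difficulty for the theory is that the same dependent sample determines both the boxes and the means.

Toth and McConville (2024), hereafter TM, combine Hájek-weighted trees using weights based on end-node variances, and then subtract an estimate of the resulting bias. Their main result, Proposition 3.1, is the consistency of this forest. The existing proof has three stages:

1. Gordon and Olshen (1978, 1980) prove consistency of trees for independent and identically distributed (i.i.d.) data.
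2. Toth and Eltinge (2011) transfer the hypotheses of that theorem from the sample to the finite population. They then compare a trimmed sample tree with a population tree, conditionally on the partition.
3. TM apply tree consistency to both $Y$ and $Y^2$. Three lemmas then give the limits of the variances, the weights and the bias correction.

We know of no other proof. Related results concern different estimators. Dagdoug, Goga and Haziza (2023) study model-assisted totals, and Zou, Matabuena and Kosorok (2025) use empirical process methods for forests built by resampling and sample splitting.

In this article the third stage is replaced by an algebraic identity. The first two are replaced by a direct comparison of the sample with the super-population, using one lemma that holds however the boxes were chosen. There is no population tree, trimming, conditioning on the partition or empirical process theory. The only tools are elementary inequalities and the density of step functions in $L^1$.

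These tools have been used in similar ways before. The dyadic decomposition is the device of Rademacher (1922) and Menshov (1923); see Lewko and Lewko (2012) for disjoint intervals and Krause, Mirek and Trojan (2015) for a two-parameter form. Lugosi and Nobel (1996) and Nobel (1996) obtain consistency for i.i.d. data by controlling errors summed over the cells of a data-dependent partition. Approximating $h$ from a dense class goes back at least to Stone (1977). The design variance bound is standard (Robinson and Särndal, 1983).

Section 2 gives the conditions and the result for one tree. Section 3 contains the identity and the main result. Section 4 treats convergence at a fixed point, and Section 5 concludes. The proofs are in the Appendix.

## 2. Consistency of a single tree

Let $\{(Y_i,\mathbf X_i,\mathbf Z_i)\}_{i=1}^N$ be i.i.d. draws from a super-population model $\xi$, where $\mathbf X_i\in\mathbb R^d$ and $\mathbf Z_i$ contains the design variables. A sample $S$ of size $n$ has membership indicators $\delta_i$ and, given the population, inclusion probabilities $\pi_i$ and $\pi_{ij}$. Populations and designs form a sequence indexed by $\nu$, with $n\to\infty$. We usually suppress this index. The symbols $\to_p$ and $O_p$ refer to the joint distribution of the population, the sample and any randomization in the algorithm.

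For a function $f(y,\mathbf x)$ and a set $A\subset\mathbb R^d$, write

$$P(f;A)=E_\xi\big[f(Y,\mathbf X)\,\mathbb I_{\{\mathbf X\in A\}}\big],\qquad \hat P(f;A)=\frac1N\sum_{i\in S}\pi_i^{-1}f(Y_i,\mathbf X_i)\,\mathbb I_{\{\mathbf X_i\in A\}},$$

and let $\Delta(f;A)=\hat P(f;A)-P(f;A)$. We omit $f$ when $f=1$. The weighted empirical probability is $\tilde P(A)=\hat P(A)/\hat P(\mathbb R^d)$.

A *box* $B$ is a product of $d$ intervals with endpoints $a_l(B)\le b_l(B)$. Endpoints may be infinite, and finite ones may be included or excluded. A tree gives a finite family $Q$ of disjoint boxes covering the support of $\mathbf X$. Let $B(\mathbf x)$ be the box containing $\mathbf x$, and let $\#B$ be the number of sample units in $B$. The tree estimate is the Hájek mean

$$\tilde\mu(\mathbf x)=\hat P\big(y;B(\mathbf x)\big)\big/\hat P\big(B(\mathbf x)\big).\tag{2.1}$$

Estimates on boxes without sample units are set to zero. The fineness of $Q$ in coordinate $l$ is measured by

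$$\|Q\|_l=\sum_{B\in Q}\tilde P(B)\,\tilde P\big(a_l(B)<x_l\le b_l(B)\big),\qquad \|Q\|_l^-=\sum_{B\in Q}\tilde P(B)\,\tilde P\big(a_l(B)\le x_l<b_l(B)\big).\tag{2.2}$$

These are the $l$-norms of Toth and Eltinge (2011), formed from the weighted marginal distributions. (TM also display distributions conditional on a box. Conditioning each term on its own half-open box would make the second norm identically 1.)

Let $\gamma$ and $k$ be positive functions with $\gamma(n)\to\infty$, $k(n)/n\to0$ and $\gamma(n)\sqrt n/k(n)\to0$. TM assume the following, with $\xi$-probability 1.

**Condition 1:** $\lim_\nu N^{-1}\sum_{i=1}^N Y_i^4<\infty$.

**Condition 2:** $(N\min_i\pi_i)^{-1}=O(n^{-1})$.

**Condition 3:** $\max_{i\ne j}|\pi_{ij}/(\pi_i\pi_j)-1|=O(N^{-1})$.

**Condition 4:** $N/n=O(\sqrt n/\gamma(n))$.

**Condition 5:** $E_p[\delta_i\delta_j\mid Q]=\pi_{ij}$ for all $i,j$, where $E_p$ is the design expectation.

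**Condition 6:** $\tilde P\big(\#B(\mathbf x)\ge k(n)\big)\to_p1$.

**Condition 7:** $\|Q\|_l\to_p0$ and $\|Q\|_l^-\to_p0$ for $l=1,\dots,d$.

By the law of large numbers, Condition 1 implies $E_\xi Y^2<\infty$, which is all we need from it. Conditions 4 and 5 are not used. If Conditions 6 and 7 are assumed in design probability for almost every population sequence, they also hold in joint probability, by bounded convergence.

From now on $\mathbf X$ is a new draw from $\xi$, independent of the population, the sample and the trees.

**Proposition 2.1.** *If $E_\xi Y^2<\infty$ and Conditions 2, 3, 6 and 7 hold, then $\tilde\mu(\mathbf X)-h(\mathbf X)\to_p0$.*

The proof is in the Appendix.

## 3. Consistency of the forest

### 3.1 The estimator

Consider $M$ trees with boxes $B_j(\mathbf x)$ and estimates $\tilde\mu_j(\mathbf x)$. Let $\tilde V_j(\mathbf x)\ge0$ be the Hájek-weighted variance of the responses in $B_j(\mathbf x)$. Omitting the argument $\mathbf x$, the weights and the forest of TM are

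$$\lambda_j=\frac{(1+\tilde V_j)^{-1}}{\sum_{r=1}^M(1+\tilde V_r)^{-1}},\qquad \mathcal F=\sum_{j=1}^M\lambda_j\tilde\mu_j-\frac M{M-1}\sum_{j=1}^M(\lambda_j-\bar\lambda)(\tilde\mu_j-\bar\mu),\tag{3.1}$$

where bars denote simple averages over the trees. For $M=1$ the correction is undefined, and we take $\mathcal F=\tilde\mu_1$.

### 3.2 The bias correction as a change of weights

Let $M\ge2$. Since $\bar\lambda=1/M$ and $\sum_j(\lambda_j-\bar\lambda)=0$, the term subtracted in (3.1) equals $\sum_j(M\lambda_j-1)\tilde\mu_j/(M-1)$. Hence

$$\mathcal F=\sum_{j=1}^M\frac{1-\lambda_j}{M-1}\,\tilde\mu_j.\tag{3.2}$$

These coefficients are nonnegative and sum to one. Therefore, for every $M\ge1$, every sample and every $\mathbf x$,

$$|\mathcal F(\mathbf x)-h(\mathbf x)|\le\max_{j\le M}|\tilde\mu_j(\mathbf x)-h(\mathbf x)|.\tag{3.3}$$

The limiting behavior of the variances and the weights thus plays no part in the main result.

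**Proposition 3.1.** *Fix $M\ge1$. Suppose that $E_\xi Y^2<\infty$ and that Conditions 2, 3, 6 and 7 hold for each tree, as is the case under Conditions 1 through 7. Then*

$$\mathcal F(\mathbf X)-h(\mathbf X)\to_p0.$$

*In addition, $\mathcal F(\mathbf x)\to_p h(\mathbf x)$ at every fixed $\mathbf x$ at which $\tilde\mu_j(\mathbf x)\to_p h(\mathbf x)$ for all $j$.*

## 4. Convergence at a fixed point

This section is not needed for the proof of Proposition 3.1. It explains the form of the statement.

TM write their conclusion "for all $\mathbf x$". Their argument passes from convergence of the trees at $\mathbf x$ to convergence of the forest at $\mathbf x$, which is the second assertion of Proposition 3.1. However, the Gordon-Olshen theorem behind the convergence of the trees concerns a random point $\mathbf X$; see Toth and Eltinge (2011, equation (1)). This corresponds to the first assertion. Conditions 1 through 7 do not give convergence at every fixed point, or even at almost every one.

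**Example.** Let $\mathbf X$ be uniform on $[0,1]^2$ and let $Y$ be its first coordinate, so that $h(\mathbf x)=x_1$. Take a census with $n=N=\nu$, and let $k(n)=n^{2/3}$ and $\gamma(n)=\log(n+2)$. Put $q=\lfloor n^{1/8}\rfloor$. Split the square on $x_2$ into $q$ equal rows. Split each row into $q$ equal squares, except row $1+(n\bmod q)$, which is left whole. Use this partition for all $M$ trees.

Conditions 1 through 5 are immediate. By Hoeffding's inequality, the sample proportion in any one of the $q^2$ grid squares differs from $q^{-2}$ by more than $q^{-2}/2$ with probability at most $2e^{-\sqrt n/2}$. By the Borel-Cantelli lemma, almost surely no such deviation occurs for large $n$. Then *every* box contains at least $k(n)$ units and every norm in (2.2) is at most $3/q$. Thus Conditions 6 and 7 hold.

On the undivided row the estimate is the mean of a growing number of independent uniform variables, so it tends in probability to $1/2$. Every point lies in that row for infinitely many $n$. Hence $\mathcal F(\mathbf x)\to_p h(\mathbf x)$ fails whenever $x_1\ne1/2$.

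Olshen (2007) also cycles through partitions, in a more delicate construction, to disprove almost sure consistency of trees.

Convergence at a given point therefore requires assumptions on the boxes containing that point. The following are sufficient.

**Proposition 4.1.** *Fix $M$ and $\mathbf x$. Suppose that $E_\xi Y^2<\infty$, that Conditions 2 and 3 hold, and that for each $j$*

$$\sup_{\mathbf u\in B_j(\mathbf x)}|h(\mathbf u)-h(\mathbf x)|\to_p0\qquad\text{and}\qquad \frac{\sqrt n}{(\log n)^d}\,\tilde P\big(B_j(\mathbf x)\big)\to_p\infty.$$

*Then $\mathcal F(\mathbf x)\to_p h(\mathbf x)$.*

## 5. Conclusions

The consistency of the forest follows from a second-moment calculation and convexity. The proof also shows that Condition 5 can be dropped. This matters in practice, because a split at an observed value can reveal that a particular unit was sampled. Subject to Conditions 6 and 7, the partitions may depend in any way on the sample, the responses and each other.

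Identity (3.2) has a further consequence. After the bias correction, an end-node with a larger variance receives a larger coefficient, and no coefficient exceeds $1/(M-1)$. The correction thus reverses the intended weighting and, for large $M$, nearly removes it. The uncorrected forest $\sum_j\lambda_j\tilde\mu_j$ also satisfies (3.3), so it is consistent under the same conditions.

## Appendix

### An auxiliary lemma and the proofs

**Lemma A.1.** *Assume Conditions 2 and 3, and let $f$ be a fixed function with $E_\xi f^2<\infty$. Let $\mathcal G$ be any random family of at most $m$ disjoint boxes, where $m=m_\nu$ is non-random. Then*

$$\sum_{B\in\mathcal G}|\Delta(f;B)|=O_p\big(\sqrt{m/n}\,(\log n)^d\big).$$

**Proof of Lemma A.1.** For $K\ge1$, let $\mathcal A$ be the event that the left sides of Conditions 2 and 3 are both at most $K/n$. This event is determined by the population, and $\liminf_\nu\Pr(\mathcal A)\to1$ as $K\to\infty$. By Markov's inequality, it suffices to bound the sum under $E_K[\,\cdot\,]=E[\,\cdot\;\mathbb I_{\mathcal A}]$ for each fixed $K$.

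*Cells of a fixed partition.* Fix a set $A$ and put $u_i=f(Y_i,\mathbf X_i)\mathbb I_{\{\mathbf X_i\in A\}}$. Given the population, $\hat P(f;A)$ has mean $\bar u=N^{-1}\sum_{i=1}^N u_i$. On $\mathcal A$ its variance is

$$\frac1{N^2}\sum_i\Big(\frac1{\pi_i}-1\Big)u_i^2+\frac1{N^2}\sum_{i\ne j}\Big(\frac{\pi_{ij}}{\pi_i\pi_j}-1\Big)u_iu_j\le\frac{2K}{n}\cdot\frac1N\sum_iu_i^2.$$

The i.i.d. average $\bar u$ has mean $P(f;A)$ and variance at most $P(f^2;A)/n$. Hence $E_K[\Delta(f;A)^2]\le3KP(f^2;A)/n$.

Now let $\mathcal R$ be a non-random finite partition of $\mathbb R^d$, and let $\mathcal R'$ be any random selection of at most $s$ of its cells. With $C=(3KE_\xi f^2)^{1/2}$, the Cauchy-Schwarz inequality gives

$$E_K\sum_{R\in\mathcal R'}|\Delta(f;R)|\le\Big(s\sum_{R\in\mathcal R}E_K[\Delta(f;R)^2]\Big)^{1/2}\le C\sqrt{s/n}.\tag{A.1}$$

The same bound holds with $|f|$ in place of $f$.

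*Dyadic grids.* On each axis, mark the quantiles of orders $1/n,\dots,(n-1)/n$ of that coordinate under $\xi$. The marked points and the open intervals that they leave divide the axis into fewer than $2n$ *pieces*. Each piece is a single point or has probability at most $1/n$.

For $r=0,\dots,L=\lceil\log_2(2n)\rceil$, group the pieces from left to right into *blocks of level $r$*, each containing $2^r$ pieces, except possibly the last. Any run of consecutive pieces is a disjoint union of blocks, with at most two from each level. To see this, remove a piece from either end where necessary to leave a run of level-1 blocks, and repeat at the next level. Choosing one level for each axis and taking products of blocks gives $(L+1)^d$ non-random partitions of $\mathbb R^d$, which we call *grids*.

*Cores.* For $B\in\mathcal G$, shrink each side to the union of the pieces it contains. Call the resulting box, which may be empty, $B^\circ$. It is a disjoint union of grid cells, with at most $2^d$ from each grid. Disjoint boxes use different cells, so applying (A.1) to each grid gives

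$$E_K\sum_{B\in\mathcal G}|\Delta(f;B^\circ)|\le(L+1)^d\,C\sqrt{2^dm/n}.\tag{A.2}$$

*Remainders.* A side of $B$ meets at most two pieces that it does not contain, and neither is a single point. The disjoint sets $B\setminus B^\circ$ therefore lie in $W_1\cup\dots\cup W_d$, where $W_l$ is a union of at most $2m$ slabs $\{x_l\in J\}$, each $J$ being a piece of probability at most $1/n$. Using $\hat P+P=\Delta+2P$,

$$\sum_{B\in\mathcal G}|\Delta(f;B\setminus B^\circ)|\le\sum_{l=1}^d\big\{\Delta(|f|;W_l)+2P(|f|;W_l)\big\}.$$

The slabs of all pieces on axis $l$ form a non-random partition, so (A.1) gives $E_K|\Delta(|f|;W_l)|\le C\sqrt{2m/n}$. Since $P(W_l)\le2m/n$, Cauchy-Schwarz gives $P(|f|;W_l)\le C\sqrt{2m/n}$. The remainders thus add at most $3dC\sqrt{2m/n}$ to (A.2), which proves the lemma. ∎

**Proof of Proposition 2.1.** Fix $\varepsilon>0$. Choose a finite linear combination $g$ of indicators of boxes $\prod_l(s_l,t_l]$ such that $E_\xi|h(\mathbf X)-g(\mathbf X)|\le\varepsilon$. Say that a pair $(l,t)$ *cuts* a box if the box meets both $\{x_l\le t\}$ and $\{x_l>t\}$. The endpoints occurring in $g$ give a finite list of pairs such that $g$ is constant on any box cut by none of them.

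*The cut boxes have little weight.* Fix a pair $(l,t)$ and $\eta>0$, and put $w(B)=\tilde P\big(a_l(B)\le x_l\le b_l(B)\big)$. A cut box has $a_l\le t<b_l$, so $[a_l,b_l]=(a_l,b_l]\cup[a_l,b_l)$. By (2.2), the cut boxes with $w(B)>\eta$ have total $\tilde P$-mass at most $(\|Q\|_l+\|Q\|_l^-)/\eta$, which tends to 0 in probability by Condition 7.

The intervals $[a_l,b_l]$ of the other cut boxes all contain $t$. They are therefore covered by two of their number, the one reaching farthest left and the one reaching farthest right. These boxes have total mass at most $2\eta$. As $\eta$ is arbitrary, the mass of all boxes cut by $(l,t)$ tends to 0 in probability.

*The good boxes.* Let $\mathcal G$ consist of the boxes of $Q$ that contain at least $k(n)$ sample units and are cut by no pair on the list. Let $G$ be their union. By the preceding step and Condition 6, $\tilde P(G)\to_p1$.

For large $n$ there are at most $n/k(n)\le\sqrt n$ boxes in $\mathcal G$. With $f(y,\mathbf x)=y-g(\mathbf x)$, Lemma A.1 gives

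$$D:=\sum_{B\in\mathcal G}\big\{|\Delta(B)|+|\Delta(f;B)|\big\}=O_p\big(n^{-1/4}(\log n)^d\big),$$

so $D\to_p0$. Applied to the single box $\mathbb R^d$, the lemma also gives $\hat P(\mathbb R^d)\to_p1$. Hence $P(G)\ge\hat P(\mathbb R^d)\tilde P(G)-D\to_p1$.

*The error.* On a box $B\in\mathcal G$, the difference $|\tilde\mu-g|$ is the constant $e_B=|\hat P(f;B)|/\hat P(B)$. Since $P(f;B)=P(h-g;B)$,

$$P(B)\min(1,e_B)\le|\Delta(B)|+\hat P(B)\,e_B\le|\Delta(B)|+|\Delta(f;B)|+P(|h-g|;B).$$

Sum over $\mathcal G$, bound the integrand by 1 outside $G$, and replace $g$ by $h$ at a further cost of $\varepsilon$. This yields

$$\int\min(1,|\tilde\mu-h|)\,dP\le D+\{1-P(G)\}+2\varepsilon.$$

As $\varepsilon$ is arbitrary, the left side tends to 0 in probability. It is bounded by 1, so its expectation $E\min(1,|\tilde\mu(\mathbf X)-h(\mathbf X)|)$ also tends to 0. This is the assertion. ∎

**Proof of Proposition 3.1.** Apply Proposition 2.1 to each of the $M$ trees and use (3.3) at $\mathbf X$. The second assertion follows from (3.3) at $\mathbf x$. ∎

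**Proof of Proposition 4.1.** Fix $j$. Write $B=B_j(\mathbf x)$, let $\omega$ be the supremum in the statement, and let $f$ be $y$ minus the constant $h(\mathbf x)$. Then $|P(f;B)|\le\omega P(B)$, so

$$|\tilde\mu_j(\mathbf x)-h(\mathbf x)|=\frac{|\hat P(f;B)|}{\hat P(B)}\le\omega+\frac{|\Delta(f;B)|+\omega|\Delta(B)|}{\hat P(\mathbb R^d)\,\tilde P(B)}.$$

By Lemma A.1 with $m=1$, the last numerator is $O_p(n^{-1/2}(\log n)^d)$ and $\hat P(\mathbb R^d)\to_p1$. The right side therefore tends to 0 in probability, and (3.3) completes the proof. ∎
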